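# The Cost of a Change Point in Bayesian Optimization under Stochastic Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Bayesian optimization (BO) with randomly delayed feedback assume a fixed objective function. We consider objectives that can change or drift, and determine the minimax regret up to logarithmic factors for every delay distribution, every storage window, and every kernel of rank at least two on a finite domain. The matching algorithm knows neither the delay distribution nor the amount of change. Our lower bound shows that random delays and change points interact. For the squared exponential kernel, regret $\tilde O(\sqrt T)$ is attainable with geometric delays of mean $T$, and also with one change point. With both, the minimax regret is $\tilde\Theta(T^{2/3})$. Moreover, under these delays, any policy with regret $\tilde O(\sqrt T)$ on fixed functions suffers $\tilde\Omega(T^{3/4})$ on some instance with one change. We determine this adaptation trade-off in general.

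## 1. Introduction

In online recommendation, a response may arrive days after the query that caused it. Verma, Dai, and Low (2022) modeled this as *BO under Stochastic Delayed Feedback* (BO-SDF). Their learner waits at most $m$ rounds for each response, which arrives in time with probability $\rho_m$. They proved the regret bound $\tilde O(\rho_m^{-1}(\gamma_T\sqrt T+m\gamma_T))$, where $\gamma_T$ is the maximum information gain. They discussed the resulting trade-off in $m$ and proposed non-stationary functions as a future direction.

Without delays, the cost of non-stationarity is well understood. In standard bandit problems, $S$ changes at unknown times cost about as much as $S$ restarts at known times, even if $S$ is unknown (Auer et al., 2019; Wei and Luo, 2021). This leads to our question:

***Does a change point still cost only a restart when the feedback is randomly delayed?***

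It does not. After an announced change, the learner can explore at full rate and act on the fastest responses. An unannounced change must be discovered by exploration spread thinly over the whole horizon, and the responses must arrive before much regret has accumulated. Our contributions are as follows:

- We prove a lower bound for non-stationary BO-SDF and give an algorithm that matches it up to logarithmic factors (Section 3). It shows that a trade-off between the window length and the chance of a response is unavoidable, even with unlimited storage.
- For geometric delays of mean $\mu\le T/S$, we show that $S$ changes create a delay cost of order $(\mu S^2T)^{1/3}$. This term disappears if the changes are announced (Section 4).
- We determine the trade-off between the regret with no change and the regret with one change. In general, no policy is near-optimal for both (Section 5).

## 2. Problem Setting

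Let $\mathcal Q$ be a finite domain and $k$ a kernel with $k(x,x)\le1$ and feature map $\varphi$. We assume that some two points have a Gram matrix with smallest eigenvalue $\kappa>0$. This excludes only kernels of rank at most one.

The environment fixes functions $f_1,\dots,f_T$ in advance, where $T\ge2$ and each RKHS norm satisfies $\|f_t\|_k\le1$. In round $t$, the learner queries $x_t\in\mathcal Q$. The delays $d_t$ are i.i.d. on $\{0,1,\dots\}\cup\{\infty\}$ and independent of the learner's randomness. The feedback $y_t\in[-1,1]$ has mean $f_t(x_t)$, given $x_t$, the past, and all delays.

As in Verma et al. (2022), the pair $(s,y_s)$ is available in round $t>s$ if and only if $d_s\le\min(m,t-s)$. We allow $1\le m\le\infty$, treat delays above $m$ as infinite, and write
$$\rho_\ell=\mathbb P(d_t\le\min(\ell,m)).$$

The regret is $\mathfrak R_T=\sum_{t=1}^T(\max_x f_t(x)-f_t(x_t))$. For an integer $1\le S\le T$ and $1\le V\le\infty$, let $\mathfrak R_T^\star(S,V)$ be the minimax expected regret over instances with
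$$\#\{t:f_{t+1}\ne f_t\}\le S,\qquad \sum_t\|f_{t+1}-f_t\|_\infty\le V.$$

Let $\gamma_n$ be the maximum of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $n$ queries, with repetitions allowed. Put $\varepsilon_n=\sqrt{\gamma_n/n}$. Since $\gamma_n$ is nondecreasing and subadditive,
$$\varepsilon_{2n}\le\varepsilon_n\le\sqrt2\,\varepsilon_{2n},\qquad \varepsilon_n\le\varepsilon_1\le1.\tag{1}$$
Tildes hide powers of $\log(T|\mathcal Q|)$ and constants depending on $\kappa$.

## 3. Non-stationary BO under Stochastic Delayed Feedback

Our algorithm maintains nested sets of candidate maximizers, one for each level of accuracy. It occasionally checks that each set is still justified.

### 3.1 Estimating the Function

Let $J=\lfloor\log_2T\rfloor$ and $\iota=\lceil10\log(2T|\mathcal Q|)\rceil$. For each level $j=0,\dots,J$, set
$$r_j=7\varepsilon_{2^j},\qquad N_j=\iota2^j,\qquad M_j=12(J+1)N_j.$$

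Level $j$ has a candidate set $A_j$. Its *design* consists of $n=2^j$ points $a_1,\dots,a_n\in A_j$, chosen successively to maximize the GP posterior variance with regularizer one. Let $W=I+\sum_i\varphi(a_i)\varphi(a_i)^\top$.

Each round has an *owner*, drawn independently and uniformly from $\{0,\dots,J\}$. A *test* of level $j$ uses the rounds owned by $j$ in a given time interval. In each of them, it queries a uniformly random entry of the design. The test *concludes* when $N_j$ of its responses have arrived, with ties broken by index. It uses these responses to return
$$\hat f(x)=\frac{2^j}{N_j}\sum_s y_s\,\varphi(x)^\top W^{-1}\varphi(x_s).\tag{2}$$

### 3.2 Algorithm for the Non-stationary BO-SDF Problem

Each level runs in *epochs*. An epoch starts with a test called the *build*, which continues until it concludes. Subsequent time is divided into blocks. Some blocks are used for further tests, called *audits*.

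**Audit schedule.** The count $C_\ell=\#\{s\le\ell:d_s\le\ell\}$ is known by round $2\ell$. For the $e$-th epoch of level $j$, define
$$\ell_{j,e}=\min\{\ell\le T/e:\ e\,\ell\,C_\ell\ge2TM_j\},\qquad b_{j,e}=\lceil e\,\ell_{j,e}^2/T\rceil.\tag{3}$$
Blocks begin once the build has concluded and round $2\ell_{j,e}$ has been reached. They have length $b_{j,e}$. At its start, each block is independently selected for an audit with probability $p_{j,e}=b_{j,e}/\ell_{j,e}\le1$. If the set in (3) is empty, the epoch has no audits.

> **AE-SDF: Audited Elimination for BO-SDF**
>
> Set $h=0$ and $A_0=\mathcal Q$, and start an epoch of level $0$. In each round:
>
> 1. Check whether an audit of a level $j<h$ concludes with $\max_{A_j}|\hat f-\hat f_j|>3r_j$. If so, the lowest such level $j$ raises an *alarm*. End all epochs and tests at levels $\ge j$, set $h=j$, and start a new epoch on $A_j$.
> 2. If the build of level $h$ concludes, store its estimate as $\hat f_h$. Set $A_{h+1}=\{x\in A_h:\hat f_h(x)\ge\max_{A_h}\hat f_h-10r_h\}$, increase $h$ by one, and start an epoch of the new level.
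> 3. If the owner is a level $j<h$ in an audited block, query from its design. Otherwise, query from the design of level $h$.

Since $N_J>T$, we always have $h\le J$.

### 3.3 Regret Analysis

The following heuristic explains the rate. Noticing a change of size $\varepsilon_n$ takes about $n$ responses. A learner that explores in a fraction $p$ of the rounds therefore reacts after $\ell$ rounds, where $p\ell\rho_\ell\approx n$. With $K$ such changes, it loses $\varepsilon_n$ in about $pT+K\ell$ rounds. Accordingly, define
$$H(K,n)=\min\Big\{T,\ \inf_{\ell\in\{1,2,\dots\}}\Big[K\ell+\sqrt{KTn/\rho_\ell}\Big]\Big\},$$
$$K_n=\min\{S,V/\varepsilon_n\},\qquad \Phi=\max_{1\le n\le T}\ \varepsilon_n\,H(K_n,n).$$

**Theorem 1 (Lower bound).** *There is $c_\kappa>0$, depending only on $\kappa$, such that for every delay distribution and all $m,S,V,T$,*
$$\mathfrak R_T^\star(S,V)\ge c_\kappa\,\Phi/\sqrt{\log T}.$$
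*This holds even if the learner knows $S$, $V$, and the delay distribution.*

**Theorem 2 (AE-SDF).** *There is a universal constant $C$ such that, for every delay distribution and every instance with at most $S$ changes and variation at most $V$, AE-SDF satisfies*
$$\mathbb E\,\mathfrak R_T\le C\log^2T\,\sqrt{\log(T|\mathcal Q|)}\ \Phi.$$

All proofs are in Appendix A.

**The trade-off in the window length.** Take $V=\infty$. For every kernel, the theorems give
$$\tilde\Omega\Big(\min\Big\{T,\ \inf_{\ell\le m}\Big[S\ell+\sqrt{\tfrac{ST}{\rho_\ell}}\Big]\Big\}\Big)\le\mathfrak R_T^\star\le\tilde O\Big(\inf_{\ell\le m}\Big[S\ell+\sqrt{\tfrac{\gamma_TST}{\rho_\ell}}\Big]\Big).\tag{4}$$
In expectation, the bound of Verma et al. therefore improves to $\tilde O(m+\sqrt{\gamma_TT/\rho_m})$, even when one change is allowed. For the squared exponential (SE) kernel in fixed dimension, $\gamma_T$ is polylogarithmic. With the best window, the improved bound is then optimal up to logarithms. Keeping the responses that arrive after this window gains at most a polylogarithmic factor.

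**Limitations.** The bounds leave logarithmic gaps, including a factor $\sqrt{\log|\mathcal Q|}$. They do not cover delays that depend on the query or on the feedback.

## 4. Geometric Delays and Batch BO

Suppose that $m=\infty$ and $\varepsilon_n=\tilde\Theta(n^{-\alpha})$ for $n\le T$, where $0<\alpha\le1/2$. In fixed dimension $d$, the SE kernel corresponds to $\alpha=1/2$. The Matérn-$\nu$ kernel on a fine grid corresponds to $\alpha=\nu/(2\nu+d)$. Geometric delays of mean $\mu\ge1$ have $\rho_\ell=1-(1-1/\mu)^\ell$.

**Proposition 1.** *Consider geometric delays of mean $\mu$.*

*(a) If $\mu\le T/S$, then*
$$\mathfrak R_T^\star(S,\infty)=\tilde\Theta\big(S^\alpha T^{1-\alpha}+(\mu S^2T)^{1/3}\big).$$

*(b) If $\mu\le T/S$ and each change is announced when it occurs, regret $\tilde O(S^\alpha T^{1-\alpha})$ is attainable.*

*(c) If $\mu V^2\le T^2$, then*
$$\mathfrak R_T^\star(T,V)=\tilde\Theta\Big(T(V/T)^{\frac{\alpha}{1+\alpha}}+T(\mu V^2/T^2)^{\frac{\alpha}{1+2\alpha}}\Big).$$

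For the SE kernel, (a) and (b) separate once the mean delay exceeds the square root of the average time between changes. At $\mu=T$ and $S=1$, the two rates are $T^{2/3}$ and $\sqrt T$. Hence no reduction that charges one restart per change can hold under general stochastic delays. For Matérn kernels, a polynomial gap between the rates in (a) and (b) is possible exactly when $\nu>d$.

Batch BO, modeled by a fixed delay $\mu\le T/S$, behaves differently. There $H(K,n)=\min\{T,K\mu+\sqrt{KTn}\}$, so the minimax regret is $\tilde\Theta(S^\alpha T^{1-\alpha}+S\mu)$. Each change costs one delay, regardless of the time between changes.

## 5. The Price of Adaptation

For a given policy, let $R_0$ be its worst expected regret with no change, and $R_1$ its worst expected regret with at most one change. Define
$$\Phi_0=\max_{n\le T}\varepsilon_n\min\Big\{T,\inf_\ell\Big[\ell+\frac n{\rho_\ell}\Big]\Big\},\qquad \Lambda(B)=\max_{n\le T}\varepsilon_n\min\Big\{T,\inf_\ell\Big[\ell+\frac{\varepsilon_nTn}{B\rho_\ell}\Big]\Big\}.$$

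**Theorem 3.** *Fix any delay distribution and any $m$.*

*(a) For $B>0$, every policy with $R_0\le B$ has $R_1+B=\tilde\Omega(\Lambda(B))$.*

*(b) For every $B\ge\Phi_0$, some policy that knows the delay distribution has $R_0=\tilde O(B)$ and $R_1=\tilde O(B+\Lambda(B))$.*

For the SE kernel with $m=\infty$ and geometric delays of mean $T$, we have $\Phi_0=\tilde O(\sqrt T)$ and $\Lambda(B)=\tilde\Theta(T/\sqrt B)$ for $B\ge1$. Up to logarithms, the optimal trade-off is therefore
$$R_0R_1^2\approx T^2\qquad\text{for }\sqrt T\le R_0\le T^{2/3}.$$
In particular, $R_0=\tilde O(\sqrt T)$ forces $R_1=\tilde\Omega(T^{3/4})$. By Theorem 2, a single policy adapts to all $S\ge1$. It is only the distinction between no change and some change that has a polynomial price.

## 6. Related Work

**Stochastic delayed feedback.** Vernade et al. (2020a) used censoring windows in linear bandits. Lancewicki et al. (2021) gave bounds in terms of delay quantiles for multi-armed bandits. Vakili et al. (2023) improved the bound of Verma et al. to $\tilde O(\sqrt{\gamma_TT}+\mathbb E d_t)$ for sub-exponential delays. Recent advances concern linear bandits (Schlisselberg et al., 2026) and parallel GP bandits (Takeno and Iwazaki, 2026). These works assume a fixed objective. Vernade et al. (2020b) study changes with a fixed delay and immediate intermediate observations.

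**Non-stationary bandits.** The closest lower bound is that of Garivier and Moulines (2011). They hide an improved arm in a random time window to obtain $R_0R_1=\Omega(T)$-type trade-offs without delays. Our Lemma 2 builds on their argument. Variation budgets were introduced to bandits by Besbes et al. (2014). Random bursts of exploration come from Auer et al. (2019) and Chen et al. (2019), and underlie the reduction of Wei and Luo (2021). Our schedule (3) and the restarts by level adapt this idea to random delays. Hong et al. (2023) and Iwazaki and Takeno (2025) treat non-stationary kernel bandits without delays.

**Kernel bandits.** Elimination with uncertainty sampling follows Li and Scarlett (2022), and estimators like (2) appear in Camilleri et al. (2021). Ma and Scarlett (2026) prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for fixed functions and immediate feedback. Our setting needs instances in which information about a change can only be obtained by paying regret. Lemma 1 constructs them using the optimal-design argument of Kiefer and Wolfowitz (1960).

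## 7. Conclusion

We determined the minimax regret of non-stationary BO-SDF up to logarithmic factors. With random delays, one unannounced change can raise the regret polynomially, and preparing for it can have a polynomial cost even if it never occurs. Query-dependent delays and more general rules for removing stored queries are natural next steps.

# Appendix

## A. Proofs of Theoretical Results

We work in the finite-dimensional span of the features. The function $H$ is nondecreasing in both arguments, and $H(cK,n)\le cH(K,n)$ for $c\ge1$. Also, $1\le K_n\le T$.

### A.1 Proof of Theorem 1

Let $n_0=\lceil12/\kappa\rceil$. Fix $n\ge n_0$, not necessarily at most $T$, and put $\delta=\varepsilon_n/\sqrt{1+\log(1+n)}$.

**Lemma 1.** *There are a function $f^0$, a random function $g$, and a map $u:\mathcal Q\to[0,2]$ such that, for every $x$:*

1. *$\|f^0\|_k,\|g\|_k\le1/2$ and $\|g-f^0\|_\infty\le\delta/4$.*
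2. *$\max f^0-f^0(x)=\delta u(x)/64$.*
3. *If $u(x)\le1/512$, then $\max g-g(x)\ge\delta/64$.*
4. *$\mathbb E(g(x)-f^0(x))^2\le9u(x)/(8n)$.*

*Proof.* For a distribution $\pi$ on $\mathcal Q$, write $\Sigma_\pi=\mathbb E_\pi\varphi\varphi^\top$. Choose $\pi$ to maximize $\log\det W$, where $W=I+n\Sigma_\pi$. Let $\sigma=\max_x\|\varphi(x)\|_{W^{-1}}$. By first-order optimality, every point in the support of $\pi$ attains this maximum. If $z_1\ge z_2\ge\cdots$ are the eigenvalues of $n\Sigma_\pi$, then
$$D:=n\sigma^2=\operatorname{tr}(n\Sigma_\pi W^{-1})=\sum_i\frac{z_i}{1+z_i}.$$
We have $z_i\le n$ and $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$. Hence
$$2\gamma_n\le\log\det W\le D(1+\log(1+n)),$$
which gives $\delta\le\sigma$.

Next, $D\ge3/2$. This is immediate if $z_2\ge3$. Otherwise, take the two points $x',x''$ that define $\kappa$. The span of their features contains a unit vector $v$ orthogonal to the top eigenvector of $W$, so $v^\top W^{-1}v\ge1/4$. Since
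$$\varphi(x')\varphi(x')^\top+\varphi(x'')\varphi(x'')^\top\succeq\kappa vv^\top,$$
we get $2\sigma^2\ge\kappa/4$, and thus $D\ge n\kappa/8\ge3/2$.

Set $\psi(x)=W^{-1/2}\varphi(x)/\sigma$. Then $\|\psi(x)\|\le1$, with equality on the support of $\pi$, and $\mathbb E_\pi\psi\psi^\top\preceq I/D$. For any vector $v$, the function $\delta\langle v,\psi(\cdot)\rangle$ has RKHS norm at most $\|v\|$.

Fix $x_0$ in the support of $\pi$, and define
$$c(x)=\langle\psi(x_0),\psi(x)\rangle,\qquad u(x)=1-c(x),\qquad\psi^\perp(x)=\psi(x)-c(x)\psi(x_0).$$
The inequality that ties information to regret is
$$\|\psi^\perp(x)\|^2\le1-c(x)^2\le2u(x).\tag{5}$$
As $\mathbb E_\pi c^2\le1/D\le2/3$, Markov's inequality gives $\pi(c^2\le3/4)\ge1/9$. Draw $a$ from $\pi$ conditioned on this event, and let
$$f^0=\frac\delta{64}\,c,\qquad g=f^0+\frac\delta4\langle\psi^\perp(a),\psi(\cdot)\rangle.$$

Parts 1 and 2 follow directly. For part 3, we have $\|\psi^\perp(a)\|^2\ge1/4$, while (5) gives $\|\psi^\perp(x)\|\le1/16$. Therefore
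$$g(a)-g(x)\ge-\frac\delta{32}+\frac\delta4\Big(\frac14-\frac1{16}\Big)=\frac\delta{64}.$$
For part 4, use $\langle\psi^\perp(a),\psi(x)\rangle=\langle\psi(a),\psi^\perp(x)\rangle$. Removing the conditioning costs a factor of at most $9$, so
$$\mathbb E(g(x)-f^0(x))^2\le\frac{9\delta^2}{16}\cdot\frac{2u(x)}{n\sigma^2}\le\frac{9u(x)}{8n}.\qquad\square$$

For the lower bounds, let the feedback take values in $\{-1,1\}$. The KL divergence between two such laws with means $\theta,\theta'\in[-\frac12,\frac12]$ is at most their $\chi^2$-divergence, which is at most $\frac43(\theta-\theta')^2$.

Consider a *stretch* of $w$ consecutive windows, each of $\ell$ rounds. Under the *null*, the function is $f^0$ throughout the stretch. Under the *alternative*, a window $I$ is chosen uniformly and independently of $g$. The function is $f^0$ from the start of the stretch until $I$, and is $g$ during $I$.

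**Lemma 2.** *Fix a policy and the functions preceding the stretch. Suppose that the expected regret in the stretch under the null is at most*
$$2^{-17}\,\delta\,w\min\{\ell,n/\rho_\ell\}.$$
*Then the expected regret during $I$ under the alternative is at least $\delta\ell/128$.*

*Proof.* Let $U=\mathbb E_0\sum_{t\in I}u(x_t)$, where $\mathbb E_0$ averages over the null and an independent uniform $I$. By Lemma 1(2),
$$U\le2^{-11}\min\{\ell,n/\rho_\ell\}.$$
Let $X$ be the fraction of rounds in $I$ with $u(x_t)\le1/512$. Then $\mathbb E_0X\ge1-512U/\ell\ge3/4$.

Fix $I$ and $g$. Consider the record consisting of all delays, all queries up to the end of $I$, all feedback from rounds before $I$, and those $y_s$ with $s\in I$ and $d_s\le\ell$. It contains everything the learner can use during $I$. Under the two hypotheses, only the last group of entries has different conditional laws. By the chain rule, the KL divergence from the null to the alternative is at most
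$$\frac43\sum_{s\in I}\mathbb E_0\big[\mathbf 1\{d_s\le\ell\}(g(x_s)-f^0(x_s))^2\big].$$
The delay $d_s$ is independent of $x_s$, and the null does not depend on $g$. Averaging over $g$ and $I$ with Lemma 1(4) bounds the divergence by $3\rho_\ell U/(2n)\le2^{-10}$.

Pinsker's and Jensen's inequalities now give $\mathbb EX\ge1/2$ under the alternative. Lemma 1(3) completes the proof. $\square$

**Proof of the theorem.** Let $q=\lceil\lfloor K_n\rfloor/2\rceil$, so that $2q-1\le K_n\le4q$. Let $\ell$ be the largest integer in $[1,T/q]$ with $q\ell^2\rho_\ell\le Tn$. The value $\ell=1$ qualifies. Put $w=\lfloor T/(q\ell)\rfloor\ge T/(2q\ell)$. Then
$$w\min\{\ell,n/\rho_\ell\}\ge\ell/2.$$

Form $q$ consecutive stretches. Each independently follows the null or a fresh alternative, with equal probabilities. After a window $I$, the function returns to $f^0$, except in the last stretch. There, the last function used remains in force until round $T$. Every realization has at most $2q-1\le S$ changes and variation at most $(2q-1)\delta/4\le V$.

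By Lemma 2, each stretch contributes expected regret at least $2^{-19}\delta\ell$, conditionally on the earlier functions.

By maximality of $\ell$, either $T<q(\ell+1)$ or $\sqrt{qTn/\rho_{\ell+1}}<q(\ell+1)$. In both cases $H(q,n)\le4q\ell$. Since $H(K_n,n)\le4H(q,n)$,
$$\mathfrak R_T^\star(S,V)\ge2^{-23}\,\delta\,H(K_n,n)\qquad\text{for all }n\ge n_0.$$

For $n<n_0$, the numbers $\varepsilon_n$ and $\varepsilon_{n_0}$ are within a factor $\sqrt{n_0}$ of each other. Hence $\varepsilon_nH(K_n,n)\le n_0\,\varepsilon_{n_0}H(K_{n_0},n_0)$. Maximizing over $n\le T$ proves the theorem. $\square$

### A.2 Proof of Theorem 2

**Lemma 3.** *With probability at least $1-1/T$, the following hold for all levels $j$ and all $\ell\le T$.*

- *(G1) Every interval of $b$ rounds with $b\rho_\ell\ge M_j$ contains at least $N_j$ rounds that are owned by $j$ and have delay at most $\ell$.*
- *(G2) $|C_\ell-\ell\rho_\ell|\le\frac12\max\{\ell\rho_\ell,12\iota\}$.*
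- *(G3) Every concluded test of level $j$ satisfies $\max_{A_j}|\hat f-\bar f|\le r_j$. Here $\bar f$ is the average of $f_s$ over the rounds used in (2).*

*Proof.* The count in (G1) is binomial with mean at least $12N_j$, and $C_\ell$ is binomial with mean $\ell\rho_\ell$. By Chernoff bounds, each instance of (G1) or (G2) fails with probability at most $2e^{-\iota}$.

For (G3), put $n=2^j$ and $\sigma=\max_{x\in A_j}\|\varphi(x)\|_{W^{-1}}\le1$. Let $\sigma_i^2\le1$ be the posterior variance at $a_i$ when it is selected. The greedy rule gives
$$n\sigma^2\le\sum_i\sigma_i^2\le\frac1{\log2}\sum_i\log(1+\sigma_i^2)\le3\gamma_n.$$

Condition on all delays and owners. When a test starts, the $N_j$ rounds it would use are then determined. For $x\in A_j$, the term $\xi_s=ny_s\varphi(x)^\top W^{-1}\varphi(x_s)$ has conditional mean
$$f_s(x)-\varphi(x)^\top W^{-1}f_s,$$
which is within $\sigma$ of $f_s(x)$. Both $|\xi_s|$ and its conditional second moment are at most $n\sigma^2$.

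We use Freedman's (1975) inequality. For martingale differences bounded by $R$ with total conditional variance at most $v$, the absolute value of the sum exceeds $\sqrt{2v\iota}+\frac23R\iota$ with probability at most $2e^{-\iota}$. Apply it to the centered $\xi_s$, stopping if the test is abandoned. Since $N_j=\iota n$, a concluded test satisfies, outside this event,
$$|\hat f(x)-\bar f(x)|\le\sigma+\sqrt2\,\sigma+\tfrac43\sigma^2\le7\varepsilon_n.$$

At most one test per level starts in each round. The total failure probability is therefore at most $2e^{-\iota}(J+1)(T^3+T+T|\mathcal Q|)\le1/T$. $\square$

The regret of any round is at most $2\max_x\sqrt{k(x,x)}\le4\varepsilon_1$. Thus the failure event contributes at most $4\varepsilon_1\le4\Phi$.

Call a level $j<h$ *stale* in round $t$ if $\max_{A_j}|f_t-\hat f_j|>5r_j$. Call a level *busy* if it is building, in an audited block, or stale. Let $Z_j$ be the number of rounds in which level $j$ is busy.

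**Lemma 4.** $\mathfrak R_T\le30\sum_jr_jZ_j$.

*Proof.* Suppose that $A_j$ contains a maximizer of $f_t$ and that level $j<h$ is not stale. By the elimination rule, $A_{j+1}$ contains that maximizer. Also, every point of $A_{j+1}$ has regret at most $20r_j\le30r_{j+1}$, by (1). Every point of $A_0$ has regret at most $30r_0$.

Let $i$ be the lowest level that is stale or supplies the query $x_t$. This level is busy, and $x_t\in A_i$ because the sets are nested. No lower level is stale, so by induction the regret of the round is at most $30r_i$. $\square$

It remains to bound $Z_j$. Fix $j$, write $K=K_{2^j}$, and drop the subscript $j$ from $\ell_{j,e}$, $b_{j,e}$, and $p_{j,e}$. Condition on delays and owners satisfying (G1) and (G2).

**Number of epochs.** Under (G3), an alarm at level $i$ implies that the functions $\bar f$ of the build and the audit differ by more than $r_i$ somewhere. The variation within that epoch therefore exceeds $r_i$. Epochs of one level are disjoint, so each level $i\le j$ raises at most $\min\{S,V/r_i\}\le K$ alarms. Hence level $j$ has at most $\bar e=(J+2)K$ epochs, and it suffices to count the busy rounds in epochs $e\le\bar e$.

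**Size of the schedule.** Let $L$ be the least positive integer with $\bar eL^2\rho_L\ge4TM_j$, or infinity if there is none. We show that the expected count on the good event is $O(\min\{T,\bar eL\})$. We may assume $\bar eL\le T/2$.

For $e\le\bar e$, the integer $\ell'=\lceil L\sqrt{\bar e/e}\rceil$ satisfies $e\ell'\le T$ and $e\ell'^2\rho_{\ell'}\ge4TM_j$. In particular $\ell'\rho_{\ell'}\ge12\iota$, so (G2) gives $C_{\ell'}\ge\ell'\rho_{\ell'}/2$. Thus $\ell'$ qualifies in (3), and $\ell_e\le2L\sqrt{\bar e/e}$.

Conversely, (3) gives $C_{\ell_e}\ge2M_j\ge24\iota$, so (G2) gives $\ell_e\rho_{\ell_e}\ge C_{\ell_e}/2$. Hence $e\ell_e^2\rho_{\ell_e}\ge TM_j$. This also shows $b_e\le2e\ell_e^2/T$. Together, these estimates yield
$$b_e\rho_{\ell_e}\ge M_j,\qquad b_e\le4L,\qquad p_e\le\frac{4\bar eL}T,\qquad\sum_{e\le\bar e}\ell_e\le4\bar eL.\tag{6}$$

**Counting busy rounds.** Each block has a planned interval of $b_e$ rounds, and we set $f_t=f_T$ for $t>T$. At most one block per epoch is cut short, and all other planned intervals are disjoint. Call a block *rough* if the variation over its planned interval exceeds $r_j$. Every busy round belongs to one of four groups.

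1. *Rounds before the first block of an epoch.* Since $L\rho_L\ge M_j$, (G1) shows that a build lasts at most $2L$ rounds. The further wait is at most $2\ell_e$. The total is $O(\bar eL)$.

2. *Rounds in audited blocks.* The planned lengths sum to at most $T+4\bar eL\le3T$. By the bound on $p_e$, the expected number of these rounds is at most $12\bar eL$.

3. *Rounds in rough blocks.* There are at most $K+\bar e$ such blocks, each of length at most $4L$.

4. *Stale rounds in other blocks.* Call a block *exposed* if it is not rough and its planned interval contains a round $t$ with $\max_{A_j}|f_t-\hat f_j|>5r_j$. The functions are fixed in advance, so exposure is decided before the block's coin is tossed. In epoch $e$, the exposed blocks up to and including the first audited one therefore have expected total length at most $b_e/p_e=\ell_e$.

   By (6) and (G1), that audit concludes within $\ell_e$ rounds after its block, unless the epoch has already ended. By (G3), its estimate is within $2r_j$ of $f_t$ on $A_j$. It thus differs from $\hat f_j$ by more than $3r_j$ somewhere, and the epoch ends. The expected total is at most $2\sum_e\ell_e\le8\bar eL$.

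This proves the bound $O(\min\{T,\bar eL\})$.

For every $\ell\ge1$, monotonicity of $\rho$ gives $L\le\ell+2\sqrt{TM_j/(\bar e\rho_\ell)}$. Substituting the values of $\bar e$ and $M_j$,
$$\min\{T,\bar eL\}=O\big(J\sqrt\iota\ H(K_{2^j},2^j)\big).$$
Lemma 4 and a sum over the $J+1$ levels prove the theorem. $\square$

### A.3 Proof of Theorem 3

**(a)** As in Section A.1, it suffices to bound the terms of $\Lambda(B)$ with $n_0\le n\le\max\{T,n_0\}$. If $B\ge2^{-18}\delta T$, the $n$-th term is at most $\varepsilon_nT=\tilde O(B)$.

Otherwise, put $Y=2^{-18}\delta Tn/B>1$, and let $\ell\le T$ be the largest integer with $\ell\rho_\ell\le Y$. With $w=\lfloor T/\ell\rfloor$, the threshold in Lemma 2 is at least
$$2^{-18}\delta\min\{T,Tn/(\ell\rho_\ell)\}\ge B.$$
Apply the lemma to a single stretch, keeping $g$ in force after $I$. This gives $R_1\ge\delta\ell/128$. Either $\ell=T$ or $Y/\rho_{\ell+1}<\ell+1$. In both cases, the $n$-th term is $\tilde O(\varepsilon_n\ell)=\tilde O(R_1)$.

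**(b)** Run AE-SDF with the following schedule. Levels with $r_jT\le B$ have no audits, and each costs at most $30B$ by Lemma 4. For the other levels, let $p=B/(r_jT)$ and let $L_j$ be the least integer with $pL_j\rho_{L_j}\ge M_j$. Then
$$L_j\le\inf_\ell\big[\ell+M_j/(p\rho_\ell)\big],\qquad\text{so}\qquad r_j\min\{T,L_j\}=\tilde O(\Lambda(B)).$$
If $L_j>T$, use no audits and bound $Z_j$ by $T$. Otherwise, start blocks of length $b=\lceil pL_j\rceil$ immediately after each build, and audit each with probability $p$. Note that $b\rho_{L_j}\ge M_j$ and $b/p\le2L_j$. Lemmas 3 and 4 apply unchanged.

With one change, each level has at most $J+2$ epochs on the good event. Each epoch has at most $pT$ audited rounds in expectation. By the arguments for groups 1, 3, and 4 above, it has $O(L_j)$ other busy rounds in expectation. Hence $R_1=\tilde O(B+\Lambda(B))$.

With no change, (G3) rules out alarms and stale levels, and the audits cost $\tilde O(B)$. By (G1), the build of level $j$ lasts at most
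$$\min\Big\{T,\ 2\inf_\ell\big[\ell+M_j/\rho_\ell\big]\Big\}\tag{7}$$
rounds. Thus $R_0=\tilde O(B+\Phi_0)=\tilde O(B)$. $\square$

### A.4 Proof of Proposition 1

Geometric delays satisfy $\frac12\min\{1,\ell/\mu\}\le\rho_\ell\le\min\{1,\ell/\mu\}$. Optimizing over $\ell$ gives, for $K\le T$ and $Y>0$,
$$H(K,n)\asymp\min\big\{T,\sqrt{KTn}+(\mu K^2Tn)^{1/3}\big\},\qquad\inf_\ell\Big[\ell+\frac Y{\rho_\ell}\Big]\asymp1+Y+\sqrt{\mu Y}.\tag{8}$$

**(a)** Put $\tau=T/S$. Up to logarithms, $\Phi/S$ equals
$$\max_nn^{-\alpha}\min\{\tau,\sqrt{\tau n}\}+\max_nn^{-\alpha}\min\{\tau,(\mu\tau n)^{1/3}\}.$$
The first maximum is of order $\tau^{1-\alpha}$. The second is at least $(\mu\tau)^{1/3}$, with equality if $\alpha\ge1/3$. If $\alpha<1/3$, it is at most $\tau(\mu/\tau^2)^\alpha\le\tau^{1-\alpha}$. Theorems 1 and 2 give the claim.

**(b)** Run AE-SDF without audits, and restart it at each announced change. By Lemma 4, (7), and (8), a segment of length $T_i$ costs
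$$\tilde O\Big(\max_nn^{-\alpha}\min\{T_i,n+\sqrt{\mu n}\}\Big)=\tilde O\big(\max\{T_i,\mu\}^{1-\alpha}\big).$$
There are at most $S+1$ segments, and $\sum_i\max\{T_i,\mu\}\le3T$. The claim follows by concavity.

**(c)** Here $K_n=\tilde\Theta(\min\{T,Vn^\alpha\})$. Up to logarithms, the $n$-th term of $\Phi$ is
$$\min\Big\{Tn^{-\alpha},\ \sqrt{VTn^{1-\alpha}}+(\mu V^2Tn^{1-\alpha})^{1/3}\Big\}.$$
The first entry decreases in $n$ and the second increases. They have the same order at
$$n=\min\big\{(T/V)^{1/(1+\alpha)},\ (T^2/(\mu V^2))^{1/(1+2\alpha)}\big\}\in[1,T].$$
Substituting this value gives the claim. $\square$

Finally, take $\alpha=1/2$ and $\mu=T$. The second relation in (8) gives $\Phi_0=\tilde O(\sqrt T)$. For $1\le B\le T$, it bounds the $n$-th term of $\Lambda(B)$ by $\tilde O(1+T/B+n^{-1/4}T/\sqrt B)$, and the term $n=1$ is $\tilde\Theta(T/\sqrt B)$. These are the values used in Section 5.
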